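# Estimating the Trace of the Kernel Integral Operator from a Single Noisy Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral moments of a kernel integral operator can be estimated without bias from one noisy matrix of sampled inputs and features, with one exception. The first moment, or trace, is confounded with the noise variance and is usually obtained by repeating the experiment. We show that it can be estimated from a single trial as the value of a zero-sum game between pairs of rows and pairs of columns. The estimator is a linear program with no tuning parameter, and the noise variance may depend arbitrarily on the input and the feature. For an $N\times N$ matrix with $B$ unobserved types of rows and of columns, the error is $O(\sqrt{(N+B)\log N}/N)$, whatever the frequencies of the types. About $\sqrt B$ rows and columns therefore suffice, whereas $B^{1-o(1)}$ rows are needed if only the rows have types. For features that are $s$-Hölder in $d$ latent variables, with $s\le1$, the error is $N^{-\min\{1/2,\,4s/(4s+d)\}}$ up to logarithms. We prove that these exponents are minimax optimal, even for binary measurements.

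## 1 INTRODUCTION

Much of what one wants to know about a high-dimensional representation is stated relative to its total signal power. The fraction of variance in a principal component, the participation ratio and the reliability of a recording all involve the trace of the underlying covariance operator. In a neural recording, both stimuli and neurons are sampled, and the size of the noise differs from one entry to the next. This work asks how accurately signal power can be separated from noise power when every entry is measured only once.

Chun, Chung and Lee (2025) estimate the $n$-th spectral moment of the kernel operator by averaging products of entries along cycles. For $n\ge2$ these entries are distinct, so independent noise causes no bias. For $n=1$ the cycle collapses to the square of one entry, and the noise variance remains.

Two rows with almost the same latent input could stand in for a repeated trial. However, such pairs are hard to recognize, because the distance between two rows includes their unknown noise variances. They are also unrepresentative, because they occur mostly where the unknown input distribution is concentrated. We show that the sampling of columns resolves both difficulties for the rows, and conversely. Our estimator never identifies a repeated pair or estimates a latent distribution.

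We first describe the model and earlier work. We then introduce the estimator and bound its error, state a matching lower bound, and show that structure on one side alone is not enough. Finally, we apply the results to ReLU and radial basis function (RBF) features, to dimensionality and to random graphs. Proofs are in the Appendix.

## 2 KERNEL OPERATOR AND NOISY MEASUREMENTS

### 2.1 Generative process

We use the model of Chun, Chung and Lee (2025). Inputs $x_1,\dots,x_P\sim\rho_{\mathcal X}$, features $w_1,\dots,w_Q\sim\rho_{\mathcal W}$ and identically distributed noise variables $\zeta_{i\alpha}$ are drawn independently. Only the matrix

$$\Phi_{i\alpha}=\phi(x_i,w_\alpha)+\gamma(x_i,w_\alpha,\zeta_{i\alpha})$$

is observed. The functions $\phi,\gamma$ and all the distributions are unknown. Angle brackets denote expectation. We assume, for all $x,w$,

$$|\phi(x,w)|\le1,\qquad \langle\gamma(x,w,\zeta)\rangle_\zeta=0,\qquad \big\langle e^{\gamma(x,w,\zeta)^2/4}\big\rangle_\zeta\le e.$$

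This includes *binary* processes, in which $\Phi_{i\alpha}\in\{-1,1\}$ has conditional mean $\phi(x_i,w_\alpha)$.

The kernels on inputs and on features are

$$k(x,x')=\langle\phi(x,w)\phi(x',w)\rangle_w,\qquad \tilde k(w,w')=\langle\phi(x,w)\phi(x,w')\rangle_x.$$

Their sample versions are $K=\Phi\Phi^\top/Q$ and $\tilde K=\Phi^\top\Phi/P$. The integral operator $T_k$ has moments $m(n)=\operatorname{tr}T_k^n$, and our target is

$$m(1)=\langle k(x,x)\rangle=\langle\tilde k(w,w)\rangle=\langle\phi(x,w)^2\rangle.$$

### 2.2 Naive estimator

The naive estimator $\hat m_0(1)=\operatorname{tr}K/P$ has mean $m(1)+\langle\gamma^2\rangle$, so its bias does not decrease with $P$ or $Q$.

Some structure is needed to do better uniformly. Let $\phi$ be a $B\times B$ table of random signs, with uniform latent variables and $B\gg P^2+Q^2$. With high probability no latent value is drawn twice. The data then look like binary noise with $\phi=0$, although $m(1)=1$.

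### 2.3 Resolution of the latent spaces

We measure structure by the error of dividing the inputs into $B$ cells:

$$\Delta_{\mathcal X}(B)=\inf_{c:\mathcal X\to\{1,\dots,B\}}\ \sup_w\ \big\langle\operatorname{Var}\big(\phi(x,w)\mid c(x)\big)\big\rangle .$$

We define $\Delta_{\mathcal W}(B)$ by exchanging inputs and features. Two classes serve as benchmarks, both with arbitrary latent distributions.

- In $\mathcal T_B$, the value of $\phi$ depends only on one of at most $B$ input types and one of at most $B$ feature types. Here $\Delta_{\mathcal X}(B)=\Delta_{\mathcal W}(B)=0$.
- In $\mathcal H_{s,d}$, with $0<s\le1$, both latent spaces are $[0,1]^d$ and $|\phi(x,w)-\phi(x',w')|\le\|x-x'\|_\infty^s+\|w-w'\|_\infty^s$. A grid gives $\Delta_{\mathcal X}(B),\Delta_{\mathcal W}(B)=O(B^{-2s/d})$.

## 3 RELATED WORK

### 3.1 Repeated trials

Guttman (1945) derived single-trial lower bounds on reliability. Methods that estimate the signal variance itself commonly use repeats. Examples are cross-validated principal component analysis (Stringer et al., 2019) and the noise-corrected participation ratio of Chun, Canatar, Chung and Lee (2025).

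### 3.2 Estimators of the signal matrix

One could denoise the matrix first. For $N$ vertices and $B\le N$ types, the optimal mean squared error of graphon estimation is of order $B^2/N^2+(\log B)/N$. For Hölder graphons with $d=1$ and $s<1$ it is $N^{-2s/(s+1)}$ (Gao, Lu and Zhou, 2015). Singular value thresholding attains $N^{-2s/(2s+d)}$ (Xu, 2018).

Other methods match each row with similar rows (Zhang, Levina and Zhu, 2017; Freeman and Weidner, 2023; Beyhum and Mugnier, 2024). They rely on a typical row having close neighbors. Our main interest is $N\ll B\ll N^2$, where a typical row can be the only one of its type and the signal matrix cannot be recovered.

### 3.3 Quadratic functionals and double robustness

The exponent $4s/(4s+d)$ is familiar from quadratic functionals with observed covariates (Bickel and Ritov, 1988; Robins et al., 2008). In regression, the estimators of Robins et al. need a known or sufficiently smooth covariate density to attain it. Aronow and Lopatto (2026) study variance estimation under a rough design. Here the covariates are unobserved and their distributions are arbitrary.

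Our payoff has the doubly robust form that also appears in synthetic difference-in-differences (Arkhangelsky et al., 2021). Jiang and Huang (2020) maximize such an expression over one nuisance and minimize it over the other in policy evaluation. Our lower bound uses moment-matched priors (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019) and integration by parts in the manner of Stein (1986). To our knowledge, the game on row and column pairs and the minimax rates for this problem are new.

## 4 SINGLE-TRIAL ESTIMATION OF THE TRACE

### 4.1 Game estimator

One player chooses rows $i<j$ and the other chooses columns $\alpha<\beta$. The payoff is

$$G_{ij,\alpha\beta}=K_{ij}+\tilde K_{\alpha\beta}-\Phi_{i\alpha}\Phi_{j\beta}.$$

Our estimator is the value of this game,

$$\hat m_G=\max_u\min_v\sum_{i<j}\sum_{\alpha<\beta}u_{ij}v_{\alpha\beta}G_{ij,\alpha\beta},$$

clipped to $[0,1]$. Here $u$ and $v$ range over all probability vectors.

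To see why it works, suppose that rows $i$ and $j$ share an input $x$. Then $K_{ij}\approx k(x,x)$, and $\Phi_{i\alpha}\Phi_{j\beta}$ has mean $\phi(x,w_\alpha)\phi(x,w_\beta)$. Average over such pairs, with weights that make $x$ follow $\rho_{\mathcal X}$. The first term of the payoff becomes $m(1)$, and the other two cancel.

The row player thus has a strategy that earns about $m(1)$ against every column pair. By symmetry, so does the column player. The existence of these two strategies fixes the value of the game, even though we cannot identify them.

### 4.2 Linear programming algorithm

**Algorithm 1.** Given $\Phi$:

1. Compute $K$, $\tilde K$ and $G$.
2. Maximize $z$ subject to $u\ge0$, $\sum_{i<j}u_{ij}=1$ and $\sum_{i<j}u_{ij}G_{ij,\alpha\beta}\ge z$ for all $\alpha<\beta$.
3. Return $z$ clipped to $[0,1]$.

The program has $O(P^2)$ variables and $O(P^2+Q^2)$ constraints, so it can be solved in polynomial time.

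### 4.3 Error of $\hat m_G$

**Theorem 1.** *Let $P,Q\ge2$, $0<\delta<1$ and $L=\log(PQ/\delta)$. With probability at least $1-\delta$,*

$$|\hat m_G-m(1)|\le C\,(r_{\mathcal X}+r_{\mathcal W}),$$

*where $C$ is an absolute constant and*

$$r_{\mathcal X}=\min_{B\ge1}\Big\{\Delta_{\mathcal X}(B)+\frac{\sqrt{L(B+P)}}{P}\Big\},\qquad r_{\mathcal W}=\min_{B\ge1}\Big\{\Delta_{\mathcal W}(B)+\frac{\sqrt{L(B+Q)}}{Q}\Big\}.$$

The estimator adapts to the best resolution on each side. Taking $\delta=1/N$ gives the following.

**Corollary 1.** *Let $P=Q=N$. The expected absolute error of $\hat m_G$ is*

$$O\Big(\frac{\sqrt{(N+B)\log N}}{N}\Big)\ \text{ on }\mathcal T_B,\qquad O\Big(\sqrt{\frac{\log N}{N}}+\Big(\frac{\sqrt{\log N}}{N}\Big)^{\frac{4s}{4s+d}}\Big)\ \text{ on }\mathcal H_{s,d}.$$

In particular, $\hat m_G$ is consistent on $\mathcal T_B$ when $N\gg\sqrt{B\log B}$. By Section 2.2, no estimator is consistent when $N\ll\sqrt B$.

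### 4.4 Minimax optimality

For $P=Q=N$, let $\mathcal E_N(\mathcal F)=\inf_{\hat m}\sup_{\mathcal F}\langle|\hat m-m(1)|\rangle$. The infimum is over all estimators, regardless of their running time.

**Theorem 2.** *Fix $0<\kappa<2$, $0<s\le1$ and $d\ge1$. As $N\to\infty$,*

$$\mathcal E_N(\mathcal T_{\lfloor N^\kappa\rfloor})=N^{-\min\{\frac12,\,1-\frac\kappa2\}+o(1)},\qquad \mathcal E_N(\mathcal H_{s,d})=N^{-\min\{\frac12,\,\frac{4s}{4s+d}\}+o(1)}.$$

*The same holds when both classes are restricted to binary processes.*

When these rates are slower than $N^{-1/2}$, the signal cannot simply be disguised as pure noise. Row correlations are measured to accuracy about $N^{-1/2}$, so repeated rows would stand out.

The proof instead surrounds the true repeats with counterfeit ones: distinct inputs of greater signal power that have the same correlation. Those inputs have repeats of their own, which are hidden in turn by a convergent cascade. The only remaining difference between the two hypotheses is placed at the end of a long chain of weak interactions between rows and columns, where it cannot be detected.

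### 4.5 Structure on one side

The square-root sample size depends on having structure in both inputs and features.

**Theorem 3.** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $P$ and every $Q$. Over binary processes with at most $P^{1+\eta}$ input types and unrestricted features, every estimator of $m(1)$ has worst-case expected error at least $c$.*

## 5 FEATURE MAPS, DIMENSIONALITY AND GRAPHS

**ReLU and RBF features.** ReLU features with bounded inputs and weights in $\mathbb R^d$ lie in $\mathcal H_{1,d}$ after rescaling. The error is therefore at most $N^{-\min\{1/2,\,4/(d+4)\}}$ up to logarithms. The same holds for the random Fourier features of the RBF kernel with Gaussian inputs, with the phase counted in $d$. Indeed, restricting the Gaussian latent variables to a ball of radius $O(\sqrt{\log N})$ changes both $m(1)$ and the law of the data by $O(1/N)$.

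**Participation ratio.** The cycle estimator $\hat m(2)$ of Chun, Chung and Lee (2025) is unbiased under our noise model. Its variance is $O(1/P+1/Q)$, since only that fraction of pairs of cycles share a row or column. If $m(2)$ is bounded below, $\hat m_G^2/\hat m(2)$ therefore estimates the participation ratio $m(1)^2/m(2)$ from one trial, in probability at the rate of Theorem 1. Likewise, $\hat m_0(1)-\hat m_G$ estimates the mean noise variance.

**Random graphs.** Split the vertices of a graph sampled from a graphon $W$ into two halves. The edges between the halves form a measurement matrix with $\phi=W$, so Corollary 1 applies to $\iint W^2$. For a block model, this quantity can be estimated consistently with almost $N^2$ communities on $N$ vertices.

## 6 DISCUSSION

We have shown that the one spectral moment that cycles cannot separate from independent noise is available from a single trial. A linear program attains the optimal error exponent, so there is no polynomial gap between statistical and computational accuracy. Sampling both rows and columns, which biases the naive spectrum, here allows a nearly quadratic saving over structure on one side alone.

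Our upper and lower bounds agree only up to a factor $N^{o(1)}$. The lower bound uses nonuniform latent distributions, and we have not determined the rate for uniform ones or for $s>1$. The independence of the noise is essential, since noise shared along a row acts as an additional latent input. Finally, the linear program is large, and we have not evaluated it numerically.

## References

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review*.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Beyhum, J. and Mugnier, M. (2024). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

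Chun, C., Canatar, A., Chung, S. and Lee, D. (2025). Estimating dimensionality of neural representations from finite samples. arXiv:2509.26560.

Chun, C., Chung, S. and Lee, D. (2025). Estimating the spectral moments of the kernel integral operator from finite sample matrices. *AISTATS*. arXiv:2410.17998.

Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics*.

Gao, C., Lu, Y. and Zhou, H. (2015). Rate-optimal graphon estimation. *Annals of Statistics*.

Guttman, L. (1945). A basis for analyzing test-retest reliability. *Psychometrika*.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.

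Stein, C. (1986). *Approximate Computation of Expectations*. IMS.

Stringer, C., Pachitariu, M., Steinmetz, N., Carandini, M. and Harris, K. (2019). High-dimensional geometry of population responses in visual cortex. *Nature*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*.

# Appendix

## A Proof of the error bound

We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If independent variables $Y_c$ satisfy $\sum_c\langle|Y_c|^n\rangle\le\frac{n!}{2}Vb^{n-2}$ for all $n\ge2$, then $|\sum_c(Y_c-\langle Y_c\rangle)|\le\sqrt{2Vt}+bt$ with probability at least $1-2e^{-t}$. We always take $t=5L$.

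Because of the clipping, we may assume that $r_{\mathcal X}+r_{\mathcal W}$ is below a small absolute constant. In particular, $L$ is a small fraction of $\min(P,Q)$.

**The row strategy.** Take $B$ attaining $r_{\mathcal X}$ and a partition with error $\Delta\le\Delta_{\mathcal X}(B)+1/P$. Using independent random labels, split each cell of mass $p$ into $\lceil Pp\rceil$ equal parts. This gives at most $B'=B+P$ cells, with masses $p_c\le1/P$ and the same error.

Let $\phi_c(w)$ be the mean of $\phi(x,w)$ in cell $c$. The law of total covariance and the Cauchy–Schwarz inequality give

$$\Big|\sum_cp_c\,\phi_c(w)\phi_c(w')-\tilde k(w,w')\Big|\le\Delta\quad\text{for all }w,w'.\tag{A1}$$

Condition on $w_1,\dots,w_Q$, so that the rows are i.i.d. Extend them to an infinite sequence and use the first $P'$, where $P'\sim\mathrm{Poisson}(P/2)$ is independent. Then $P'\le P$ except with probability $e^{-P/6}\le e^{-5L}$. The contents of different cells are independent, and cell $c$ holds at least two rows with probability $\pi_c\ge P^2p_c^2/14$.

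Put $\tau=\sqrt{LB'}/P$ and discard the cells with $p_c<\tau/B'$. Their total mass is at most $\tau$. In each remaining cell that holds at least two rows, give the first two the weight $u_{ij}=p_c/\pi_c$. All other pairs have weight zero. Over the remaining cells,

$$\sum_c\pi_c\Big(\frac{p_c}{\pi_c}\Big)^2\le\frac{14B'}{P^2}=\frac{14\tau^2}{L},\qquad \max_c\frac{p_c}{\pi_c}\le\frac{14B'}{P^2\tau}=\frac{14\tau}{L}.$$

Let $g$ be a function of two rows. Suppose that, for two independent rows from any cell $c$, it has mean $g_c$ and satisfies $\langle|g|^n\rangle\le C^nn!$. Bernstein's inequality gives

$$\Big|\sum_{i<j}u_{ij}g(i,j)-\sum_cp_cg_c\Big|\le C'\tau.\tag{A2}$$

**Its payoff.** Apply (A2) to $g=1$ and, for each $\alpha<\beta$, to $g=K_{ij}-\Phi_{i\alpha}\Phi_{j\beta}$. The moment condition holds because the entries are sub-Gaussian. In the second case,

$$g_c=\frac1Q\sum_{\alpha'}\phi_c(w_{\alpha'})^2-\phi_c(w_\alpha)\phi_c(w_\beta).$$

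After normalizing $u$ to sum to one, (A1) and (A2) give

$$\sum_{i<j}u_{ij}G_{ij,\alpha\beta}=\frac1Q\sum_{\alpha'}\tilde k(w_{\alpha'},w_{\alpha'})+\big[\tilde K_{\alpha\beta}-\tilde k(w_\alpha,w_\beta)\big]+O(\Delta+\tau).$$

The first term is $m(1)+O(\sqrt{L/Q})$. Since $\alpha\ne\beta$, the bracket is an average of $P$ conditionally independent centered variables and is $O(\sqrt{L/P})$. Both bounds follow from Bernstein's inequality.

Thus $u$ earns $m(1)+O(r_{\mathcal X}+r_{\mathcal W})$ against every column pair, which bounds the value from below. The payoff is unchanged when rows and columns are exchanged. The same construction therefore gives a column strategy that bounds the value from above. The total failure probability is at most $2(P^2+Q^2+6)e^{-5L}\le\delta$. This proves Theorem 1. ∎

## B Proof of the minimax lower bound

### B.1 Reduction to two priors

**Proposition 1.** *Fix $1<\kappa<2$ and $\eta>0$, and set*

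$$B=N^\kappa,\qquad M=N^2/B,\qquad \varepsilon=N^{-\eta}M^{-1/2}.$$

*There are constants $C$ and $\theta_0\ne\theta_1$, and priors $\Pi_0,\Pi_1$ on binary processes, such that as $N\to\infty$:*

1. *With probability tending to one, there are at most $CB$ types on each side and $|\phi|\le C\sqrt\varepsilon\log N$.*
2. *Under $\Pi_h$, $m(1)/\varepsilon\to\theta_h$ in probability.*
3. *The total variation distance between the two laws of the $N\times N$ matrix $\Phi$ tends to zero.*

*Proof of Theorem 2.* Corollary 1 gives the upper bounds.

For a lower bound of order $N^{-1/2}$ in both classes, let $\phi$ be the first coordinate of $x$. Let $x$ take two values, at which this coordinate is $0$ and $1$. The probabilities $1/2$ and $1/2+1/(4\sqrt N)$ cannot be reliably distinguished, even from the inputs themselves.

Next, parts 2 and 3 imply a risk of at least $c\varepsilon$ on any class to which both priors give probability tending to one. For $\mathcal T_{\lfloor N^\kappa\rfloor}$ with $\kappa>1$, apply the proposition with an exponent slightly below $\kappa$.

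For $\mathcal H_{s,d}$ with $d>4s$, take $\kappa=2d/(4s+d)$, so that

$$M^{-1/2}=B^{-2s/d}=N^{-4s/(4s+d)}.$$

Place the types on a grid in $[0,1]^d$ with spacing of order $B^{-1/d}$. Since $|\phi|=o(B^{-s/d})$, the function $\phi$ is 1-Lipschitz on these points for the metric $\|x-x'\|_\infty^s+\|w-w'\|_\infty^s$. A real Lipschitz function extends to the whole metric space with the same constant, and clipping the extension to $[-1,1]$ gives a member of $\mathcal H_{s,d}$. Since $\eta$ is arbitrary, the theorem follows. ∎

The rest of this section proves Proposition 1. Put $\lambda=3N/B$ and $\Lambda=\log^2N$. Fix integers $J\ge2$ and $q\ge3$ with

$$B\lambda^{J+1}\to0,\qquad \eta(q-1)\ge2.$$

We will choose further constants $b$, $D$ and $r$, in that order. No constant depends on $N$.

### B.2 Records and block laws

For $h\in[0,1]$, let $A_h$ be the $q\times q$ tridiagonal matrix with off-diagonal entries $1$ and diagonal $(3,\dots,3,3+h)$. With $\mathbf e_1$ the first basis vector, define

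$$\xi^*_h=A_h^{-1}\mathbf e_1,\qquad H_h=(A_h^{-1})_{11}\in(0,1].$$

For $\xi,\xi'\in\mathbb R^q$, set

$$z_h(\xi,\xi')=\xi^\top A_h\xi'-\xi_1-\xi_1'=(\xi-\xi_h^*)^\top A_h(\xi'-\xi_h^*)-H_h.\tag{B1}$$

Since $|(A_0^{-1})_{1q}|=1/\det A_0\ne0$, the Sherman–Morrison formula gives $H_0\ne H_1$.

Rows and columns will come in groups. A *record* for a group of size $j\le J$ consists of a number $\ell$, called its *loudness*, and of values $a_{ii'}\in\mathbb R$ and $\xi_{ii'}\in\mathbb R^q$ for each unordered pair of members. We treat $a$ as a symmetric matrix with zero diagonal. We call $(j,a)$ the *visible part* of the record and $(\ell,\xi)$ its *faint part*.

A row group and a column group meet in a $j\times j'$ block. With primes marking the column record, assign to each pair of distinct positions in the block the number

$$\Sigma_{(i,\alpha),(i',\alpha')}=\begin{cases}a_{ii'}+\ell'&\alpha=\alpha',\\ \ell+a'_{\alpha\alpha'}&i=i',\\ a_{ii'}+a'_{\alpha\alpha'}+z_h(\xi_{ii'},\xi'_{\alpha\alpha'})&\text{otherwise.}\end{cases}\tag{B2}$$

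The *block law* on $y\in\{-1,1\}^{j\times j'}$ is

$$p_\Sigma(y)=2^{-jj'}\sum_{\mathcal M}\ \prod_{\{u,v\}\in\mathcal M}\varepsilon\,\Sigma_{uv}\,y_uy_v,\tag{B3}$$

where $\mathcal M$ runs over all sets of disjoint pairs of positions, including the empty set. It sums to one for every $\Sigma$. We only use entries of size $O(\Lambda)$. For large $N$ we then have $p_\Sigma\ge2^{-jj'-1}$, so it is a probability distribution.

**Lemma 1.** *Let $p$ be a product of block laws. A word $\mathbf w$ of length $n$ is a sequence of $n$ entries of the blocks' arrays $\Sigma$, and $\partial_{\mathbf w}$ is the corresponding partial derivative. For $1\le n\le q+1$ and any coefficients,*

$$\Big\|\sum_{\mathbf w}c_{\mathbf w}\,\partial_{\mathbf w}p\Big\|_1\le C\varepsilon^n\Big(\sum_{\mathbf w}c_{\mathbf w}^2\Big)^{1/2}.$$

*Proof.* The ratio $\partial_{\mathbf w}p/p$ is bounded by $C\varepsilon^n$. It has one factor for each block touched by $\mathbf w$, and under $p$ these factors are independent and centered. Words that touch different sets of blocks therefore give orthogonal ratios. Each set arises from a bounded number of words. The claim follows by bounding the $L^1(p)$ norm by the $L^2(p)$ norm. ∎

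### B.3 Templates

A *shape* is a tuple $t=(j,a,\ell,\mu)$. Here $1\le j\le J$, $\mu\in\{1,\dots,J+1\}^j$, and $a$ is a symmetric $j\times j$ matrix with zero diagonal such that

$$(\ell-2D)I+a\succeq0.$$

A *template* $(t,U)$ also has a vector $U_{cc'}\in[-1,1]^q$ for each unordered pair in $\{1,\dots,j\}$. It describes $j$ clusters, where cluster $c$ contains $r$ latent types of mass $\mu_c/r$ each. Write $|\mu|=\sum_c\mu_c$.

Under hypothesis $h\in\{0,1\}$, two types $x,x'$ of a template receive

$$\big(a(x,x'),\,\xi(x,x')\big)=\begin{cases}(\ell+H_h,\ \xi_h^*)&x=x',\\ (\ell-D,\ b\mathbf e_1)&x\ne x'\text{ in one cluster},\\ (a_{cc'},\ 2b\mathbf e_1+U_{cc'})&x,x'\text{ in clusters }c\ne c'.\end{cases}\tag{B4}$$

For a row template and a column template, define

$$\mathcal C\big((x,w),(x',w')\big)=a(x,x')+a'(w,w')+z_h\big(\xi(x,x'),\xi'(w,w')\big).\tag{B5}$$

**Lemma 2.** *There are constants $b,D\ge1$, independent of $r$, for which $[a(x,x')]$ and $\mathcal C$ are always positive semidefinite.*

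*Proof.* On the types of a template, let $E$ be the all-ones matrix, let $S$ indicate membership in the same cluster, and put $\Gamma=I+S$. The condition on shapes gives $[a(x,x')]\succeq D\Gamma$.

Write $O(\Gamma)$ for a symmetric matrix between $-C\Gamma$ and $C\Gamma$, with $C$ depending only on $J$ and $q$. Bounded multiples of $I$ are $O(\Gamma)$. So are symmetric matrices with bounded entries that are constant on pairs of clusters, including $E$. Hence the coordinate matrices $R_1,\dots,R_q$ of $\xi(x,x')-\xi_h^*$ satisfy

$$R_1=2bE-b\Gamma+O(\Gamma),\qquad R_n=O(\Gamma)\quad(n\ge2).$$

By (B1),

$$\mathcal C=[a]\otimes E'+E\otimes[a']-H_h\,E\otimes E'+\sum_{n,n'}(A_h)_{nn'}R_n\otimes R'_{n'}.$$

Expand the sum and separate the terms that contain $E$ or $E'$. Two-sided semidefinite bounds are preserved by tensor products, so

$$\mathcal C\succeq(3b^2-Cb)\,\Gamma\otimes\Gamma'+(D-Cb^2)(\Gamma\otimes E'+E\otimes\Gamma').$$

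Choose $b$ large, and then $D$. ∎

### B.4 Counterfeit repeats

Draw $n\le J$ types $x_1,\dots,x_n$ independently from a template, in proportion to their masses. Their record has loudness $\ell$ and the pair values (B4). Let $\mathcal R_h(t,U)$ be the sum, over $1\le n\le J$, of $|\mu|^n$ times the law of this record.

Define $\mathcal R_*(t,U)$ in the same way, but using the second line of (B4) even when two draws have the same type. This measure contains no true repeats and does not depend on $h$.

Extend both maps linearly to signed densities $\nu(t,U)$, taken with respect to counting measure in $t$ and the uniform law of $U$. For measures on records, write $\mathcal R\equiv\mathcal R'$ if, for each visible part, their moments of degrees $0,\dots,q$ in the faint part agree.

**Lemma 3.** *For a large constant $r$, there are densities $\nu_0,\nu_1,\bar\nu$ on a countable set of shapes such that $\bar\nu$ does not depend on $U$ and, for some $c>0$,*

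$$\tfrac23\bar\nu\le\nu_h\le\tfrac43\bar\nu,\qquad \sum_t\bar\nu(t)\ge1,\qquad \sum_t\bar\nu(t)e^{c\ell}<\infty,\qquad \mathcal R_h\nu_h\equiv\mathcal R_*\bar\nu.$$

*Proof.* Take $r\ge J$. Constants in this proof do not depend on $r$.

*Imitating one record.* Let $\omega=(j,a,\ell,\xi)$ be an atom of $\mathcal R_h(t,U)$. This covers the atoms of $\mathcal R_*(t,U)$, since $r\ge J$. The coordinates of $\xi$ are bounded, and Lemma 2 gives

$$(\ell+1)I+a\succeq0.\tag{B6}$$

Thus $(j,a,\ell+2D+1+u,\mu)$ is a shape for every $u\in\{0,\dots,q\}$ and every $\mu$. Choose numbers $\chi_u$ and $\sigma_v$ and a function $\psi_\xi$ such that, for all polynomials $f$ of degree at most $q$,

$$\sum_{u=0}^q\chi_uf(\ell+2D+1+u)=f(\ell),\qquad \Big\langle\psi_\xi(U')\,f\big((2b\mathbf e_1+U'_{cc'})_{c<c'}\big)\Big\rangle_{U'}=f(\xi),$$

and

$$\sum_{v=1}^{J+1}\sigma_vv^n=\mathbf 1\{n=1\}\qquad(0\le n\le J).\tag{B7}$$

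The numbers solve Vandermonde systems, and $\chi_u$ does not depend on $\ell$. The function $\psi_\xi$ is the reproducing kernel of a finite-dimensional space of polynomials. All three are bounded by constants.

Give the shapes above the signed density

$$\nu_\omega=\frac1{j!}\,\chi_u\,\psi_\xi(U')\prod_{c=1}^j\sigma_{\mu_c}.$$

In $\mathcal R_*$, an assignment of draws to clusters has weight $\prod_c\mu_c^{n_c}$, where $n_c$ counts the draws in cluster $c$. By (B7), summing over $\mu$ leaves only the $j!$ assignments with one draw per cluster. Hence $\mathcal R_*\nu_\omega$ is equivalent, in the sense of $\equiv$, to the average of the point masses at the relabelings of $\omega$.

*The cascade.* The measure $\mathcal R_h(t,U)-\mathcal R_*(t,U)$ is invariant under relabeling. Its total variation is $O(1/r)$, since two draws have the same type with probability at most $1/r$. Replacing each of its atoms $\omega$ by $\nu_\omega$ defines a linear map $T_h$ with

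$$\mathcal R_h\nu\equiv\mathcal R_*(\nu+T_h\nu).$$

The image of one template $(t,U)$ has density at most $C_1/r$ in absolute value. It is supported on a set of at most $C_2$ shapes, which can be chosen independently of $U$ and $h$. Call these the children of $t$. Their loudness is at most $\ell+2D+1+q$.

Take $r\ge8C_1C_2$, start from the shape $t_0=(1,0,2D,1)$, and put

$$\bar\nu(t)=\sum_{n\ge0}(4C_1/r)^n\,\#\{\text{lines of descent of length $n$ from $t_0$ to $t$}\}.$$

Generation $n$ has mass at most $2^{-n}$ and loudness $O(n+1)$. This gives the exponential moment, which also justifies summing the moment identities.

By construction, $|\nu|\le\bar\nu$ implies $|T_h\nu|\le\bar\nu/4$. Therefore $\nu_h=\sum_{n\ge0}(-T_h)^n\bar\nu$ satisfies $|\nu_h-\bar\nu|\le\bar\nu/3$ and $\nu_h+T_h\nu_h=\bar\nu$. ∎

### B.5 The priors

Under $\Pi_h$, draw row templates from a Poisson process of intensity $Be^{\lambda|\mu|}\nu_h$, and draw column templates independently in the same way. The latent spaces are the disjoint unions of their types, with probabilities proportional to the masses.

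Independently for each pair of a row template and a column template, set

$$\phi=\sqrt\varepsilon\,\mathcal C^{1/2}g.$$

The coordinates of $g$ are i.i.d., bounded, and have the standard Gaussian moments up to order $J^2$. Gauss–Hermite quadrature provides such a law. If a side is empty or some loudness exceeds $\Lambda$, use the process $\phi=0$ instead. This has probability $o(1)$, and part 1 of the proposition follows.

By (B5), each value of $\phi$ has variance $\varepsilon(\ell+\ell'+H_h)$. Given the templates, $m(1)/\varepsilon$ thus has mean $\bar\ell+\bar\ell'+H_h$, where the bars denote mass-weighted averages. With probability tending to one, its conditional variance is $O(\Lambda^2/B^2)$.

Since $\lambda\to0$, both averages converge in probability to $\int|\mu|\ell\,d\nu_h\big/\int|\mu|\,d\nu_h$. By Lemma 3 for records of size one, this limit $\ell_*$ does not depend on $h$. Part 2 follows with $\theta_h=2\ell_*+H_h$.

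For part 3 we pass to a more informative experiment. Draw $\mathrm{Poisson}(\lambda|\mu|)$ rows or columns from each template, and disclose which came from the same template. These sets are the groups. With probability tending to one there are at least $N$ rows and $N$ columns, and choosing $N$ of each in random order gives the original experiment.

With probability tending to one no group has more than $J$ members, because $B\lambda^{J+1}\to0$. The factor $e^{\lambda|\mu|}$ cancels the Poisson normalization. The records of size $j$ therefore form a Poisson process of intensity $(B\lambda^j/j!)\,\mathcal R_h\nu_h$.

Given the records, the blocks are independent with law (B3). To check this, expand $\langle\prod_u(1+y_u\phi_u)/2\rangle$ by the Gaussian moment formula. Only covariances between distinct positions appear. By (B5) and the identity $z_h(\xi_h^*,\cdot)=-H_h$, they equal $\varepsilon$ times (B2).

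Let $\mathbb P(\mathcal R,\mathcal R',h)$ be the law of the grouped array generated in this way from row and column record measures $\mathcal R,\mathcal R'$, both restricted to $\ell\le\Lambda$. By (B6), the entries of $\Sigma$ are then $O(\Lambda)$. The experiment under $\Pi_h$ is within $o(1)$ of $\mathbb P(\mathcal R_h\nu_h,\mathcal R_h\nu_h,h)$. Put $\bar{\mathcal R}=\mathcal R_*\bar\nu$. It remains to prove

$$\big\|\mathbb P(\mathcal R_h\nu_h,\mathcal R_h\nu_h,h)-\mathbb P(\bar{\mathcal R},\bar{\mathcal R},h)\big\|_1\to0\qquad(h=0,1),\tag{B8}$$

$$\big\|\mathbb P(\bar{\mathcal R},\bar{\mathcal R},0)-\mathbb P(\bar{\mathcal R},\bar{\mathcal R},1)\big\|_1\to0.\tag{B9}$$

Call a group *plural* if it has at least two members. Under either record measure, the number of plural groups is Poisson with mean $O(B\lambda^2)=O(M)$. We may therefore assume that it is at most $CM$ on any side on which we condition.

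### B.6 Replacing one side at a time

Condition on the column records. Let $p(a,v)$ be the law of all the entries of a row group with visible part $(j,a)$ and faint part $v$.

In (B2), $\Sigma$ is affine in $v$ with bounded slopes. Moreover, $v$ enters only the $O(M)$ blocks whose column group is plural. For $\max|a_{ii'}|\le\Lambda+1$ and $n\le q+1$, Lemma 1 gives

$$\Big\|\frac{d^n}{du^n}p(a,uv)\Big\|_1\le C\big(\varepsilon\sqrt M\,|v|\big)^n=C\big(N^{-\eta}|v|\big)^n.$$

This holds at $u=0$ for every $v$, and throughout $0\le u\le1$ for records with $\ell\le\Lambda$.

Replace $p(a,v)$ by its Taylor polynomial of degree $q$ at $v=0$. For $\ell\le\Lambda$ the error is $O((N^{-\eta}\Lambda)^{q+1})$. By Lemma 3, for each visible part, the polynomial has the same integral under $\mathcal R_h\nu_h$ and $\bar{\mathcal R}$. Records with $\ell>\Lambda$ contribute $O(e^{-c\Lambda/2})$ to these integrals in total.

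The observed row groups form a Poisson process, whose intensity in size $j$ is $(B\lambda^j/j!)\int_{\ell\le\Lambda} p(a,v)\,d\mathcal R$. Since $B\lambda^j=O(N)$, the two intensities differ in $L^1$ by at most

$$CN\big[(N^{-\eta}\Lambda)^{q+1}+e^{-c\Lambda/2}\big]\to0.$$

The total variation distance between Poisson processes is at most the $L^1$ distance between their intensities. We may thus replace the row measure by $\bar{\mathcal R}$. Conditioning next on the row records and exchanging the two sides proves (B8).

### B.7 Changing the end of the chain

Under $\bar{\mathcal R}$, condition on the shapes and on the cluster of every row and column. The coordinates of the vectors $U_{cc'}$ remain independent and uniform on $[-1,1]$. We say that the $n$-th coordinate of such a vector has *level* $n$.

Let $p_h$ be the law of the array given these coordinates, now for $h\in[0,1]$. We will bound $\|\partial_h\langle p_h\rangle_U\|_1$. Only plural groups are involved. Equations (B1), (B2) and (B4) give two differentiation rules.

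1. The operator $\partial_h$ is a sum over row groups $g_0$ and column groups $g_1$ of boundedly many terms $u_0u_1\partial$. Here $u_0,u_1$ are coordinates of level $q$ of these groups, and $\partial$ differentiates in one entry of $\Sigma$ in their block.
2. Let $u$ be a coordinate of level $n\ge3$ of a group $g$. Then $\partial/\partial u$ is a sum, over groups $g'$ on the other side, of boundedly many terms $c\,u'\partial$. Here $c$ is a bounded constant, $u'$ is a coordinate of $g'$ of level at least $n-1$, and $\partial$ acts in the block of $g$ and $g'$. This uses that $A_h$ is tridiagonal.

We also use the identity, valid for uniform $u$ and smooth $f$,

$$\langle uf(u)\rangle=\big\langle\tfrac12(1-u^2)f'(u)\big\rangle.\tag{B10}$$

Consider a term $\langle c\,u_n\,\partial_{\mathbf w}p_h\rangle_U$ with the following properties. The word $\mathbf w$ follows a walk $g_0,\dots,g_n$ that alternates between row and column groups. The coefficient $c$ is a bounded function of the coordinates of $g_0,\dots,g_{n-1}$. The factor $u_n$ is a coordinate of $g_n$ of level at least $q+1-n$. By the first rule, $\partial_h\langle p_h\rangle_U$ is a sum of such terms with $n=1$.

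If $g_n$ has not occurred earlier in the walk and $n\le q-2$, then $c$ does not depend on $u_n$. Applying (B10) to $u_n$, and then the second rule, replaces the term by terms of the same form with length $n+1$. Continue until either $g_n$ repeats an earlier group or $n=q-1$.

Each word determines its walk, and each walk carries boundedly many terms. There are $O(M^n)$ walks of length $n$ that end in a repeated group, and $O(M^q)$ walks of length $q-1$. Applying Lemma 1 for each fixed $U$ gives, uniformly in $h$,

$$\big\|\partial_h\langle p_h\rangle_U\big\|_1\le C\sum_{n=2}^{q-1}(\varepsilon\sqrt M)^n+C\sqrt M\,(\varepsilon\sqrt M)^{q-1}\to0.$$

The limit holds because $\varepsilon\sqrt M=N^{-\eta}$, $M\le N$ and $\eta(q-1)\ge2$. Integrating over $h$ proves (B9), and with it Proposition 1. ∎

## C Proof of the one-sided lower bound

Put $B=P^{1+\eta/2}$ and $\lambda=2P/B$. Choose $J$ with $B\lambda^{J+1}\to0$, and take $\sigma_v$ as in (B7). Let $\sigma^1_v$ and $\sigma^0_v$ be its positive and negative parts.

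Under hypothesis $h$, draw independently, for each $v$, a $\mathrm{Poisson}(Be^{\lambda v}\sigma_v^h)$ number of *active* input types of mass $v$. Under $h=0$, add one *silent* type of mass $B$. With probability tending to one there are at most $P^{1+\eta}$ types.

A feature $w$ is a vector of independent uniform signs indexed by the active types. Set $\phi(x,w)=w_x$ for active $x$, and $\phi=0$ for the silent type. Then $m(1)=1$ under $h=1$. Under $h=0$ it converges in probability to $S/(S+1)<1$, where $S=\sum_v\sigma_v^0v$.

Draw from each type a Poisson number of rows with mean $\lambda$ times its mass. This gives at least $P$ rows with probability tending to one, and $P$ of them chosen at random reproduce the original experiment.

An active type drawn $j$ times yields $j$ copies of one uniformly random row. The numbers of such types are independent Poisson variables with means

$$\frac{B\lambda^j}{j!}\sum_v\sigma_v^hv^j.$$

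By (B7), these means agree under the two hypotheses for $2\le j\le J$. Larger $j$ occur with probability $o(1)$. For $j=1$, the mean under $h=0$ is smaller by $B\lambda$. The silent rows make up exactly this difference, and they too are independent and uniformly random.

The two laws of the data are therefore within $o(1)$ in total variation, uniformly in $Q$, while their values of $m(1)$ differ by a constant. This proves Theorem 3. ∎
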